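# A feasible SQP algorithm with a short convergence proof, and two counterexamples, for nonlinear inequality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sohrabi-Haghighat and Ghasemi (2014) stated that a feasible SQP algorithm built on equality constrained quadratic programs converges globally and superlinearly. We show that both statements are false. On one convex problem in two variables their algorithm converges to a non-KKT point. On another, using the exact Hessian of the Lagrangian at the solution, it converges with linear rate $3/4$. We then change the working set and the search directions, keeping feasible iterates, two equality constrained quadratic programs per iteration and the same line search. For the modified algorithm we give a short, self-contained proof of both conclusions with no added hypothesis. For $C^2$ data, independent active gradients and bounded, uniformly positive definite Hessian approximations, every accumulation point is a KKT point. If one of them satisfies second-order sufficiency and strict complementarity, and the projected Dennis–Moré condition holds, the whole sequence converges to it superlinearly.

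**Keywords:** *Counterexample, Feasible SQP method, Global convergence, Inequality constrained optimization, Superlinear convergence.*

## 1. Introduction

Given smooth functions $f,g_j:\mathbb R^n\to\mathbb R$, the problem studied here is

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j\in I=\{1,\dots,m\}.\tag{1}$$

Its feasible set is written $X$, and $I(x)=\{j\in I: g_j(x)=0\}$. A feasible SQP method keeps its iterates in $X$ and decreases $f$ at every step. Its quadratic programming (QP) subproblems reduce to linear systems when they have only equality constraints.

In [10], Spellucci gave a penalty function method with two such subproblems, where the multipliers of the first determine the right-hand side of the second. In [13], Zhu gave a feasible method of this type. The feasible QP-free methods [2,8,11,12] are closely related. For example, [11] solves one $m\times m$ system and four reduced systems per iteration, and [12] solves two or three reduced systems, using multipliers from the previous iteration.

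In [9], Sohrabi-Haghighat and Ghasemi proposed a variant of [13], called Algorithm A. Their main result has two parts: all accumulation points are KKT points (Theorem 3.7), and the convergence is superlinear (Theorem 4.5). **Neither part can be proved as stated, because both are false.** Section 5 gives counterexamples for every admissible choice of the scalar parameters.

We therefore prove the two conclusions for a modified method, Algorithm B, under a subset of the hypotheses of [9]. The proof uses only Taylor's formula, compactness and linear algebra. Three features make it short.

- One number $\theta$ measures the predicted decrease and controls all error terms in the unit step test. There is no case analysis for deleting constraints.
- One shift of the linearized constraints, of order $\theta^{\tau/2}$ with $2<\tau<3$, makes the direction feasible and, near a solution, makes the unit step feasible. The second-order correction then needs no shift and no safeguard of its own.
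- The local estimate is proved along subsequences, and it implies convergence of the whole sequence. The usual preliminary argument with isolated KKT points and vanishing steps is not needed.

The components of Algorithm B come from earlier work. The two subproblems follow [10,13]. Deflecting a direction into $X$ while retaining part of its descent comes from [5,8]. The correction, the arc search and the exponent $\tau$ come from [6,7]. Determinant tests, and right-hand sides that choose between a multiplier and a constraint value, are familiar in working set methods; see [2,11]. Identifying active constraints by a KKT residual follows [3]. Lemma 4.3 is the classical argument of [1,4], which is also used in [9]. Our contribution is the pair of counterexamples and the arrangement described above. The other cited papers analyze different algorithms, and we make no line-by-line comparison with their proofs.

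Section 2 states Algorithm B. Sections 3 and 4 prove its global and superlinear convergence. Section 5 treats Algorithm A.

## 2. Description of algorithm

For $S\subseteq I$, let $g_S=(g_j,\ j\in S)$, and let $A_S(x)$ have columns $\nabla g_j(x)$, $j\in S$. The vector of ones is $e$, minima of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. Empty index sets are allowed, with empty sums equal to $0$ and the empty determinant equal to $1$. Within iteration $k$ we write $x=x^k$ and $H=H_k$, and we usually omit the index $k$ and the argument $x$.

**Algorithm B.**

**Step 0.** Choose $x^0\in X$, a symmetric positive definite $H_0$, and $\varepsilon_0\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$. Set $k=0$.

**Step 1.** Nearly active constraints: Take the first $\varepsilon$ in $\varepsilon_0,\varepsilon_0/2,\varepsilon_0/4,\dots$ for which

$$L=\{j\in I:g_j\ge-\varepsilon\}\quad\text{satisfies}\quad\det(A_L^TA_L)\ge\varepsilon.$$

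**Step 2.** Stopping test and working set: Compute

$$a=-(A_L^TA_L)^{-1}A_L^T\nabla f,\qquad r=\|\nabla f+A_La\|+\|\min\{a,-g_L\}\|.$$

If $r=0$, stop. Otherwise put $J=\{j\in L:g_j\ge-r\}$ and $A=A_J(x)$.

**Step 3.** First subproblem: Let $\mathrm{QP}(b)$ denote

$$\min_d\ \nabla f^Td+\tfrac12d^THd\quad\text{s.t.}\quad A^Td=b.$$

Let $p$ solve $\mathrm{QP}(0)$, with multiplier vector $u$. Put

$$v=\min\{u,-g_J\},\qquad\theta=p^THp+u^Tv,\qquad\sigma=\frac{\min\{\theta,\theta^{\tau/2}\}}{1+2\|u\|_1}.$$

**Step 4.** Second subproblem: Let $d$ solve $\mathrm{QP}(v-\sigma e)$, with multiplier vector $\lambda$.

**Step 5.** Second-order correction: Put

$$\tilde d=-A(A^TA)^{-1}\big(g_J(x+d)-g_J(x)-A^Td\big).$$

**Step 6.** Line search: With $x(t)=x+td+t^2\tilde d$, let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$f(x(t))\le f(x)+\alpha t\nabla f^Td,\qquad x(t)\in X.\tag{2}$$

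**Step 7.** Update: Set $x^{k+1}=x(t_k)$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

**Remarks.**

- The two subproblems share one matrix:

$$M\begin{pmatrix}p\\u\end{pmatrix}=\begin{pmatrix}-\nabla f\\0\end{pmatrix},\qquad M\begin{pmatrix}d\\\lambda\end{pmatrix}=\begin{pmatrix}-\nabla f\\v-\sigma e\end{pmatrix},\qquad M=\begin{pmatrix}H&A\\A^T&0\end{pmatrix}.\tag{3}$$

- The matrix $M$ is invertible when $H$ is positive definite and $A$ has full column rank. Indeed, $Hy+Aw=0$ and $A^Ty=0$ give $y^THy=0$, so $y=0$ and then $w=0$.
- As in Algorithm A, Steps 2 and 5 each require one further linear system. The line search is that of Algorithm A.

## 3. Global convergence of algorithm

The hypotheses of [9], with their original labels, are as follows.

**H 3.1.** $X\ne\emptyset$.

**H 3.2.** $f$ and all $g_j$ are of class $C^2$.

**H 3.3.** $A_{I(x)}(x)$ has full column rank at every $x\in X$.

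**H 3.4.** The sequence $\{x^k\}$ is bounded.

**H 3.5.** The eigenvalues of all $H_k$ lie in a fixed compact subset of $(0,\infty)$.

We assume H 3.1–H 3.3 and H 3.5 in Sections 3 and 4. Hypothesis H 3.4 serves only to guarantee that an accumulation point exists.

We shall repeatedly use the following test. For $x\in X$ and $S\subseteq I$,

$$\nabla f+A_Sw=0,\quad\min\{w,-g_S\}=0\quad\Longrightarrow\quad x\text{ is a KKT point}.\tag{4}$$

The multiplier vector is $w$, extended by zeros.

**Lemma 3.1.** *For each $\bar x\in X$ there is $\bar\varepsilon>0$ such that, at every $x\in X$ near $\bar x$, Step 1 ends with $L\supseteq I(\bar x)$ and $\det(A_L^TA_L)\ge\bar\varepsilon$.*

**Proof.** By H 3.3, we can choose $\bar\varepsilon=2^{-i}\varepsilon_0$ smaller than the Gram determinant of $A_{I(\bar x)}(\bar x)$ and smaller than $-g_j(\bar x)$ for all $j\notin I(\bar x)$. For $x$ near $\bar x$, the trial value $\bar\varepsilon$ gives the set $I(\bar x)$ and passes the test. Hence Step 1 ends with $\varepsilon\ge\bar\varepsilon$. ∎

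Taking $\bar x=x$ shows that Step 1 is finite, that $A_L$ and $A$ have full column rank, and that $I(x)\subseteq J$. If $r=0$, then $x$ is a KKT point by (4). Conversely, at a KKT point the multiplier vanishes outside $L$ and equals $a$ on $L$, so $r=0$.

**Lemma 3.2.** *Let $x\in X$ be a non-KKT point, let $H$ be symmetric positive definite, and let $J$ be any set for which $A=A_J(x)$ has full column rank. Then Steps 3 and 4 give $\theta>0$, $\sigma>0$ and*

$$p^THd=p^THp,\qquad\nabla f^Td=-\theta+\sigma e^Tu\le-\tfrac12\theta,\qquad g_J+A^Td\le-\sigma e.\tag{5}$$

**Proof.** For each $j\in J$, either $v_j=u_j$ or $0\le v_j\le u_j$. Hence $\theta\ge p^THp+\|v\|^2$. If $\theta=0$, then $p=0$ and $v=0$, and (3), (4) make $x$ a KKT point. So $\theta>0$ and $\sigma>0$.

Multiply the first block row of each system in (3) by $p^T$. Since $A^Tp=0$, this gives $p^THp=-\nabla f^Tp=p^THd$. Therefore

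$$\nabla f^Td=-(Hp+Au)^Td=-p^THp-u^T(v-\sigma e)=-\theta+\sigma e^Tu,$$

and $\sigma\|u\|_1\le\theta/2$. The last inequality of (5) follows from $v\le-g_J$. ∎

**Lemma 3.3.** *If the algorithm does not stop at $x$, then Step 6 is finite and*

$$t_k\ge\min\Big\{1,\frac{\gamma}{2C}\Big\},\qquad\gamma=\min\big\{\theta/4,\ \sigma,\ -g_j(x)\ (j\notin J)\big\}>0.$$

*For a given problem, $C>0$ depends only on a bound for $\|x\|$, $\|d\|$ and $\|\tilde d\|$.*

**Proof.** Lemma 3.2 and $I(x)\subseteq J$ give $\gamma>0$. By Taylor's formula and (5), there is such a $C$ for which, for all $t\in[0,1]$,

$$\begin{aligned}
f(x(t))-f(x)-\alpha t\nabla f^Td&\le-t\theta/4+Ct^2,\\
g_j(x(t))&\le(1-t)g_j(x)-t\sigma+Ct^2&&(j\in J),\\
g_j(x(t))&\le g_j(x)+Ct&&(j\notin J).
\end{aligned}$$

So (2) holds whenever $0<t\le\min\{1,\gamma/C\}$. ∎

The algorithm is thus well defined. Let $x^*$ be an accumulation point of its iterates. Call an infinite index set $K$ *regular* if, along $K$, we have $x^k\to x^*$, the matrices $H_k$ converge, and the sets $L$ and $J$ are constant. Every infinite index set along which $x^k\to x^*$ contains a regular one.

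Along a regular set, Lemma 3.1 shows that $L\supseteq I(x^*)$ and that $A_L(x^*)$ has full column rank. By H 3.5, $\lim H_k$ is positive definite. All matrices inverted in Steps 2–5 therefore have invertible limits, which gives the following property.

**(C)** *Along a regular set, $a,r,p,u,v,\theta,\sigma,d,\tilde d$ converge to the values given by their formulas at $x^*$ and $\lim H_k$, with the same $L$ and $J$. Also $M^{-1}$ and $(A^TA)^{-1}$ are bounded.*

**Theorem 3.4.** *Under H 3.1–H 3.3 and H 3.5, Algorithm B either stops at a KKT point of (1), or produces an infinite feasible sequence all of whose accumulation points are KKT points.*

**Proof.** Suppose that an accumulation point $x^*$ is not a KKT point, and take a regular set $K$. By (C) and (4), $r$ has a positive limit, so Step 2 gives $J\supseteq I(x^*)$. By (C) and Lemma 3.2 applied at $x^*$, the limits of $\theta$ and $\sigma$ are positive. Hence so is the limit of $\gamma$.

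By Lemma 3.3, the decrease $f(x^k)-f(x^{k+1})\ge\alpha t_k\theta_k/2$ is bounded away from zero on $K$. This is impossible, since $f(x^k)$ is decreasing and bounded below by $f(x^*)$. ∎

## 4. The rate of convergence

Let the sequence be infinite, and let $x^*$ be an accumulation point. By Theorem 3.4 it is a KKT point, with multiplier vector $u^*$. Put

$$I_*=I(x^*),\qquad\ell=f+\sum_{j\in I}u_j^*g_j,\qquad W=\nabla^2\ell(x^*),\qquad P=I_n-A(A^TA)^{-1}A^T.$$

The remaining hypotheses of [9] are these.

**H 4.1.** $u_j^*>0$ for $j\in I_*$, and $y^TWy>0$ for all $y\ne0$ with $A_{I_*}(x^*)^Ty=0$.

**H 4.2.** The sequence $\{H_k\}$ converges.

**H 4.3.** $\|P_k(H_k-W)d^k\|=o(\|d^k\|)$.

We assume H 4.1 and the projected Dennis–Moré condition H 4.3, in which $P_k$ and $d^k$ now belong to Algorithm B. We do not need H 4.2, and $I_*$ may be empty. In the three lemmas below, all limits and order symbols refer to an arbitrary regular set $K$.

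**Lemma 4.1.** *Along $K$ we have $J=I_*$, $u\to u_J^*$ and $\theta\to0$. For large $k\in K$,*

$$\theta=p^THp-u^Tg_J,\qquad g_J+A^Td=-\sigma e,\qquad c\,\theta^{\tau/2}\le\sigma\le\theta^{\tau/2},\tag{6}$$

*with a constant $c>0$, and*

$$p=O(\theta^{1/2}),\qquad d-p=O(\theta),\qquad\tilde d=O(\|d\|^2)=O(\theta).\tag{7}$$

**Proof.** Since $L\supseteq I_*$, property (C) gives $a\to u_L^*$ and $r\to0$. So no index outside $I_*$ belongs to $J$. If $j\in I_*$, then $a_j\to u_j^*>0$ and $g_j\to0$. Eventually $\min\{a_j,-g_j\}=-g_j$, so $r\ge-g_j$ and $j\in J$. Thus $J=I_*$.

The limit of the first system in (3) has the solution $(0,u_J^*)$. Hence $p\to0$ and $u\to u_J^*>0$. It follows that $v=-g_J$ eventually, which gives $\theta\to0$ and (6).

By H 3.5 and $u_J^*>0$, the formula for $\theta$ in (6) yields $\|p\|^2+\|g_J\|=O(\theta)$. Subtracting the two systems in (3) gives $d-p=O(\|g_J\|+\sigma)=O(\theta)$. Taylor's formula in Step 5 gives $\tilde d=O(\|d\|^2)$. ∎

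**Lemma 4.2.** *For large $k\in K$, $t_k=1$.*

**Proof.** Put $q=d+\tilde d$. By (7), the vectors $p,d,q$ are $O(\theta^{1/2})$ and differ from one another by $O(\theta)$. On the segment from $x+d$ to $x+q$, the constraint gradients differ from those at $x$ by $O(\theta^{1/2})$. So Step 5 and (6) give

$$g_J(x+q)=g_J(x+d)+A^T\tilde d+O(\theta^{3/2})=-\sigma e+O(\theta^{3/2}).$$

This vector is eventually negative because $\tau<3$, and it is $o(\theta)$ because $\tau>2$. The other constraints are inactive at $x^*$. Hence $x+q\in X$ for large $k\in K$.

Let $\varphi=f+u^Tg_J$, with $u$ fixed at its current value. By (3), $\nabla\varphi(x)=-Hp$. On the segment from $x$ to $x+q$, the Hessian of $\varphi$ is $W+o(1)$. Since $Pp=p$, H 4.3 gives $p^T(H-W)d=o(\theta)$. Using also the first identity of (5), we obtain

$$\begin{aligned}
\varphi(x+q)-\varphi(x)&=-p^THq+\tfrac12q^TWq+o(\theta)\\
&=-p^THd+\tfrac12p^TWd+o(\theta)=-\tfrac12p^THp+o(\theta).
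\end{aligned}$$

Now $g_J(x+q)=o(\theta)$ and $u^Tg_J(x)\le0$, so by (6),

$$f(x+q)-f(x)=-\tfrac12p^THp+u^Tg_J(x)+o(\theta)\le-\tfrac12\theta+o(\theta).$$

By (5) and (6), $\alpha\nabla f^Td=-\alpha\theta+o(\theta)$. As $\alpha<\frac12$, (2) eventually holds with $t=1$. ∎

**Lemma 4.3.** *Along $K$, $\|x+d+\tilde d-x^*\|=o(\|x-x^*\|)$.*

**Proof.** Put $\delta=\|x-x^*\|$, which is positive because $x$ is not a KKT point. Taylor's formula gives

$$\nabla\ell(x)=\nabla f+Au_J^*=W(x-x^*)+o(\delta),\qquad g_J=A^T(x-x^*)+o(\delta).\tag{8}$$

From $p^THp=-p^T\nabla f=-p^T\nabla\ell(x)$ we get $p=O(\delta)$. Then (6) and (7) give $\theta=O(\delta)$, $\sigma=o(\delta)$, $d=O(\delta)$ and $\tilde d=O(\delta^2)$.

Let $w=x+d-x^*$. By (3), $\nabla\ell(x)+Hd=A(u_J^*-\lambda)$, and $P$ annihilates this vector. Therefore (6), (8) and H 4.3 give

$$PWw=P(\nabla\ell(x)+Hd)+o(\delta)=o(\delta),\qquad A^Tw=-\sigma e+o(\delta)=o(\delta).$$

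The linear maps $y\mapsto(PWy,A^Ty)$ converge along $K$, and their limit is injective. Indeed, a vector $y$ in its kernel satisfies $A_{I_*}(x^*)^Ty=0$, so it is fixed by the limiting projection $P_*$. Then $y^TWy=y^TP_*Wy=0$, and H 4.1 forces $y=0$. It follows that $w=o(\delta)$, and so $w+\tilde d=o(\delta)$. ∎

**Theorem 4.4.** *Assume H 3.1–H 3.3 and H 3.5. Let Algorithm B generate an infinite sequence with an accumulation point $x^*$ for which H 4.1 and H 4.3 hold. Then $x^k\to x^*$, we have $J_k=I_*$ and $t_k=1$ for all large $k$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

**Proof.** Fix $\kappa\in(0,1)$. We claim that there is an $N$ such that every $k\ge N$ with $\|x^k-x^*\|\le1/N$ satisfies

$$J_k=I_*,\qquad t_k=1,\qquad\|x^{k+1}-x^*\|\le\kappa\|x^k-x^*\|.\tag{9}$$

Otherwise (9) fails on an infinite index set along which $x^k\to x^*$. That set contains a regular one, contrary to Lemmas 4.1–4.3.

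Since $x^*$ is an accumulation point, some $k\ge N$ has $\|x^k-x^*\|\le1/N$. By induction, (9) holds from that index on. As $\kappa$ was arbitrary, the theorem follows. ∎

## 5. Counterexamples and conclusions

We now turn to Algorithm A of [9]. Its parameters are $\varepsilon_0,\nu\in(0,1)$, $\alpha\in(0,\frac12)$, $\tau\in(2,3)$ and $\rho>0$. Fix any such values.

Both examples have variables $x=(s,y)$ and one constraint $g$, which depends only on $y$. All iterates will satisfy $-\varepsilon_0\le g\le0$ and $\partial_yg\ne0$. The working set is then $\{1\}$, and the invertible block chosen in Step 2 of [9] must be $\partial_yg$. Provided that $d_0$ and $d$ below are nonzero, one iteration of Algorithm A is as follows.

- **(A1)** Put $a=-\partial_yf/\partial_yg$. Let $d_0$ minimize $\nabla f^Td+\frac12d^THd$ subject to $g+\nabla g^Td=-\min\{0,a\}$. Put $\eta=\min\{\|d_0\|^\nu,\rho\}$.
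- **(A2)** Let $d=(d_s,d_y)$ minimize the same quadratic subject to $\nabla g^Td=\eta\nabla f^Td$, and put $z=\nabla f^Td$. This is subproblem (9) of [9], with $z$ eliminated.
- **(A3)** Put $\psi=\max\{\|d\|^\tau,-\eta z\|d\|\}$ and solve $(\partial_yg)\,\zeta=-\psi-g(x+d)$. Take $\tilde d=(0,\zeta)$ if $|\zeta|\le\|d\|$, and $\tilde d=0$ otherwise.
- **(A4)** Perform the line search (2), and update $H$ by a quasi-Newton formula, which the algorithm leaves unspecified.

The minimization in (A2) is over a subspace, so $z=-d^THd$.

**Example 5.1.** Let

$$f=\tfrac12s^2+\tfrac12(1+y)^2,\qquad g=-y,\qquad H_k=I_2.$$

The only KKT point is $x^*=0$, with $u^*=1$ and $W=I_2$. The Lagrangian has Hessian $I_2$ for every multiplier, so the BFGS formula started from $I_2$ produces exactly these $H_k$.

**Proposition 5.2.** *In Example 5.1, start Algorithm A at any point of*

$$\Omega=\{(s,y):0<(2+\rho)s<y,\ s+y\le\varepsilon_0\}.$$

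*Then H 3.1–H 3.5 hold, but the iterates converge to a non-KKT point. Thus Theorem 3.7 of [9] is false.*

**Proof.** At $x\in\Omega$ we have $a=1+y>0$ and $d_0=-x\ne0$, so $0<\eta\le\rho$. The constraint in (A2) reads $d_y=-\kappa d_s$, and minimization on this line gives

$$d=-\beta s\,(1,-\kappa),\qquad\kappa=\frac{\eta s}{1+\eta(1+y)},\qquad\beta=\frac1{(1+\eta(1+y))(1+\kappa^2)}.$$

Since $0<s,y<1$, we have

$$0<\kappa<1,\qquad\frac1{2(1+2\rho)}\le\beta<1,\qquad0<\|d\|\le s.$$

As $z=-\|d\|^2$, we get $\psi\le(1+\rho)s$. Hence

$$-\zeta=y+d_y-\psi\ge y-(1+\rho)s>s\ge\|d\|,$$

and so $\tilde d=0$. The point $x+d$ is feasible, and $f(x+d)-f(x)=z/2\le\alpha z$. The unit step is accepted, and the next iterate is

$$(s_+,y_+)=\big((1-\beta)s,\ y+\beta\kappa s\big).$$

Thus $s$ stays positive and decreases, $y$ increases, and $s+y$ decreases. The iterates remain in the bounded set $\Omega$, and the algorithm never stops. The lower bound on $\beta$ gives $s_k\to0$, so $x^k\to(0,\bar y)$ with $\bar y>y_0>0$. This is not a KKT point. The hypotheses H 3.1–H 3.5 are now immediate. ∎

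Here $d_0^k\to(0,-\bar y)\ne0$ while $d^k\to0$. This locates the error in [9], where the strict inequalities (20) are inferred from $\lim d_0^k\ne0$.

The rate statement fails even if convergence to the solution is assumed and the working set is correct at every iteration.

**Example 5.3.** Write $h=s-2y$, and let

$$f=y+\tfrac12h^2,\qquad g=\tfrac12y^2-y,\qquad H_k=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.$$

The feasible set is $0\le y\le2$, and $\nabla g\ne0$ on its boundary. The only KKT point is $x^*=0$, with $u^*=1$, and $H_k=W$ is positive definite. The Lagrangian $\ell=f+g$ is quadratic, so the BFGS formula applied to $\ell$ leaves $H_k$ unchanged.

**Proposition 5.4.** *There is $y_{\max}>0$ with the following property. In Example 5.3, start Algorithm A at any point of*

$$\Omega'=\{(s,y):0<y\le y_{\max},\ \tfrac32y\le h\le3y\}.$$

*Then H 3.1–H 3.5 and H 4.1–H 4.3 hold and $x^k\to x^*$, but $t_k=\frac12$ for all $k$ and*

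$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\to\frac34.$$

*Thus Theorem 4.5 of [9] is false.*

**Proof.** All estimates are for $y\to0$, uniformly in $h/y\in[\frac32,3]$. We take $y_{\max}\le\varepsilon_0$ small enough for the inequalities below to hold.

We have $\nabla f=(h,1-2h)$ and $\nabla g=(0,y-1)$, so $a>0$. The second component of $d_0$ is $g/(1-y)\ne0$, and the first is $2g/(1-y)-h$. Hence $0<\eta=O(y^\nu)$. Solving (A2) gives

$$d=-\frac{h-\kappa(1-2h)}{1+4\kappa+5\kappa^2}\,(1,-\kappa),\qquad\kappa=\frac{\eta h}{1-y+\eta(1-2h)}=o(y).$$

Consequently

$$d_s=-h+o(y),\quad d_y=o(y^2),\quad z=O(y^2),\quad\psi=o(y^2),\quad\zeta=-y+O(y^2).$$

Since $h\ge\frac32y$, we have $d\ne0$ and $|\zeta|\le\|d\|$, so $\tilde d=(0,\zeta)$. The unit step is infeasible, because

$$g(x+d+\tilde d)=-\psi+d_y\zeta+\tfrac12\zeta^2=\tfrac12y^2+o(y^2)>0.$$

The step $t=\frac12$ leads to

$$y_+=\tfrac34y+o(y),\qquad h_+=\tfrac12(h+y)+o(y).$$

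This point is feasible. It changes $f$ by $-y/4+o(y)$, whereas $\alpha z/2=O(y^2)$, so it is accepted. Moreover,

$$\frac{h_+}{y_+}-2=\frac23\Big(\frac hy-2\Big)+o(1).\tag{10}$$

Thus $h_+/y_+$ lies within $o(1)$ of $[\frac53,\frac83]$, and $\Omega'$ is invariant. It follows that $y_k\to0$ and $y_{k+1}/y_k\to\frac34$. By (10), $h_k/y_k\to2$, so $s_k/y_k\to4$ and $\|x^k\|=(\sqrt{17}+o(1))y_k$. This gives the stated ratio. The sequence is bounded, and the other hypotheses follow from the facts listed in Example 5.3. ∎

In this example $\|\tilde d^k\|/\|d^k\|\to\frac12$ and the unit step is never taken, so Lemmas 4.3 and 4.4 of [9] also fail.

Both failures come from (A2). It omits the constraint values, so the approach to the boundary is left to the correction $\tilde d$, which is then no longer of second order. Algorithm B puts the constraint values into the main direction through $v=\min\{u,-g_J\}$. Theorems 3.4 and 4.4 give for Algorithm B both conclusions claimed in [9] for Algorithm A, without H 4.2. We make no claim about its numerical performance.
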